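# On Choosing the Treatment Initiation Time When the Assignments of Patients Who Die Waiting Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a patient dies before a planned treatment begins, the planned initiation time is usually not recorded. Chen et al. (2021) avoid this problem by ranking regimes by a restricted mean residual lifetime, under which deaths during the initiation period do not count. In this article, we ask which regime the same data can justify when these deaths are counted. The plan may change the hazard of a waiting patient by a factor of at most $\Gamma$, and $\Gamma=\infty$ is allowed. For the expected lifetime beyond the initiation period, we find the sharp lower bound on the value of every regime and solve the minimax regret problem exactly. Unless a single initiation time already gives the best guarantee, an optimal regime selects a window and copies the initiation time of an earlier patient from that window, drawn with probability proportional to the lifetime achieved. It is never worse than current practice, although every deterministic regime may be. For restricted mean survival time, a similar regime is optimal up to an explicit second-order term. We also give an estimator that does not smooth over initiation times and attains the minimax rate, which is root-$n$ in the absence of covariates.

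## 1 Introduction

Many treatments are scheduled weeks before they begin. Examples are adjuvant therapy after breast cancer surgery and antiretroviral therapy during treatment for tuberculosis. Registries record when such a treatment started, but seldom when it was due to start. A patient who dies waiting therefore cannot be attributed to any schedule.

Chen et al. (2021) proposed a value function that is identified in spite of this. If treatment must start before time $a_0$, they evaluate a regime by the restricted mean residual lifetime of patients who reach $a_0$. A regime is then not charged for the patients it loses before $a_0$. In their Web Appendix A4, they explain that criteria which count these patients cannot be estimated without further information.

The goal of this article is to find the best regime for such criteria without that information. We ask how much survival can be guaranteed, and by which regime.

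The main challenge is that a plan can matter before it is carried out. A long planned wait may come with bridging therapy or with less frequent monitoring. If all such effects are excluded, as in Remark 1 of Chen et al. (2021) and the no-anticipation assumption of Abbring and van den Berg (2003), then a Kaplan–Meier argument identifies mean survival. That exclusion cannot be tested. The residual lifetime is identified without it, and we seek a solution with the same protection.

A second challenge is that the unattributed deaths are shared among a continuum of initiation times. A death at time $t$ can belong to any plan later than $t$, but only to one of them. Bounds computed separately for each initiation time lose this constraint.

In the literature, Hu et al. (2018) handled missing initiation times by modelling their distribution. Peterson (1976) and Slud and Rubinstein (1983) bounded a marginal distribution under dependent censoring. Horowitz and Manski (1998) and Molinari (2010) gave bounds with missing regressors and missing treatments. Manski (2007) and Stoye (2007) showed that minimax regret rules randomize over finitely many treatments when outcomes are missing, and Kallus and Zhou (2021) studied guaranteed policy improvement under confounding. More recently, Huang and Jiang (2026) studied minimax regret under truncation by death, and AlHamidi et al. (2026) studied the timing regret caused by nonidentification in an allocation problem. To our knowledge, neither the sharp bounds nor the optimal regime are known for the present data structure.

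Several of our ingredients are borrowed. The sensitivity model is a hazard version of that of Tan (2006), and equation (4) below is a nonlinear version of Efron's (1967) redistribution to the right. The fact that reweighting actions by their rewards raises the mean reward is Fisher's fundamental theorem of natural selection; see Dayan and Hinton (1997) and Schlag (1998) for its use in learning. Formula (7) follows the theory of least favourable distributions for capacities of Huber and Strassen (1973).

In this article, we show that the unattributed deaths have a single worst arrangement for any finite nested family of sets of initiation times. This has three consequences. First, it gives the sharp guarantee of every regime and an exact description of the optimal ones. Second, it shows that a regime that is certain to match current practice always exists if and only if the outcome gives no credit for time lived before $a_0$. Third, it leads to an estimated regime with an optimal rate of convergence.

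In the remainder of this article, Section 2 describes the data, Section 3 presents the method, and Section 4 states its properties. Section 5 gives concluding remarks. All proofs are in the Appendix.

## 2 Data

Let $X$ be a $p$-dimensional covariate, $A^*\in\mathcal A=(0,a_0)$ the assigned initiation time, and $T^*(a)$ the potential survival time under assignment $a$. Let $C\le\tau$ be the censoring time, where $\tau>a_0$. As in assumptions (A1)–(A4) of Chen et al. (2021), $T=T^*(A^*)$, the potential survival times are independent of $A^*$ given $X$, and $C$ is independent of $(X,A^*,T)$. Write $S_C(t)=pr(C\ge t)$ and assume $S_C(\tau)>0$.

We observe $n$ independent copies of $(X,A,\tilde T,\Delta)$. Here $\tilde T=\min(T,C)$, $\Delta=I(T\le C)$, and $A=A^*$ if $A^*\le\tilde T$, while $A=\infty$ otherwise. Except in Section 3.4 and Theorem 4, all statements are conditional on $X=x$, and $x$ is suppressed.

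The outcome is $y(T)$, where $y$ is nondecreasing, continuous on $[0,a_0]$, constant on $[\tau,\infty)$, and $y(0)=0$. The main examples are
$$
y_L(t)=\{\min(t,\tau)-a_0\}_+,\qquad y_R(t)=\min(t,\tau).
$$
The mean of $y_L$ is the residual lifetime of Chen et al. multiplied by the probability of reaching $a_0$. The mean of $y_R$ is the restricted mean survival time. The indicator of five-year survival is another outcome with $y(a_0)=0$.

Suppose that $A^*$ has a density $f$, and that
$$
G(t;a)=pr\{T^*(a)\ge t\}=\exp\Big\{-\int_0^t\lambda(u;a)\,du\Big\}>0,\qquad t\le a .
$$
After weighting for censoring, the data identify
$$
b(a)=f(a)G(a;a),\qquad q(t)=\int_t^{a_0}f(a)\lambda(t;a)G(t;a)\,da,
$$
and the law of $T^*(a)$ given $T^*(a)\ge a$, up to time $\tau$. Thus $b$ is the subdensity of initiations and $q$ is that of deaths while waiting. Define
$$
r(a)=E[y\{T^*(a)\}\mid T^*(a)\ge a],\qquad R(t)=\int_t^{a_0}(b+q),\qquad \lambda(t)=\frac{q(t)}{R(t)},
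$$
and $\Lambda(t)=\int_0^t\lambda$. Then $R(t)$ is the proportion still waiting at $t$, and $\lambda(t)$ is their observed hazard.

We assume throughout that $b>0$ almost everywhere, $\Lambda(a_0)<\infty$, $Ey(T)>0$, and $r$ is right-continuous. The last assumption determines $r$ at every point.

## 3 Methodology

### 3.1 Definitions

Fix $\Gamma\in[1,\infty]$. A law is *compatible* if it reproduces the identified quantities above and, for every $a$ and almost every $t<a$,
$$
\Gamma^{-1}\lambda(t)\le\lambda(t;a)\le\Gamma\lambda(t). \tag{1}
$$
The case $\Gamma=1$ is no anticipation. When $\Gamma=\infty$, restriction (1) is omitted. The true law is assumed to be compatible.

The mean outcome under assignment $a$ is
$$
\mu(a)=\int_0^aG(t;a)\,dy(t)+G(a;a)\{r(a)-y(a)\}. \tag{2}
$$
A *regime* $\pi$ is a probability distribution on $\mathcal A$, and a deterministic regime is a point mass. The value of $\pi$ is $W(\pi)=\int\mu\,d\pi$. Its *guarantee* $\underline W(\pi)$ is the infimum of $W(\pi)$ over compatible laws. We call $\pi$ *optimal* if it maximizes $\underline W$. Current practice is the regime $f$. Its value $Ey(T)$ is identified, although $f$ is not.

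Let $\mu_-$ and $\mu_+$ be given by (2) with $G(t;a)$ replaced by $e^{-\Gamma\Lambda(t)}$ and $e^{-\Lambda(t)/\Gamma}$, respectively. For $\Gamma=\infty$, put $\mu_-=0$ and $\mu_+=r$. Then $\mu_-\le\mu\le\mu_+$. Changing $\lambda(\cdot\,;a)$ within (1) on a null set of $a$ preserves compatibility. Hence the point mass at $a$ has guarantee $\mu_-(a)$, and the best deterministic guarantee is
$$
v_d=\sup_a\mu_-(a).
$$

*Remark 1.* Optimal regimes are exactly the minimax regret regimes, because
$$
\sup_{\text{compatible laws}}\Big\{\sup_a\mu(a)-W(\pi)\Big\}=\sup_a\mu_+(a)-\underline W(\pi). \tag{3}
$$
The inequality $\le$ is clear. For the reverse, right-continuity provides a point that is not an atom of $\pi$ and nearly maximizes $\mu_+$. Any compatible law can be changed to have $\mu=\mu_+$ at that point without changing $W(\pi)$.

### 3.2 An example

Let $a_0=1$ and $y(a_0)=0$. Suppose that $A^*$ is in fact uniform and that all waiting patients have hazard $0.6$. Let the true $\mu(a)$ be $1/2$ for $a<1/4$ and $1$ for $a\ge1/4$. Current practice has value $0.875$.

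Every compatible law has $f(a)\ge e^{-0.6(1-1/\Gamma)a}$ on $(0,1/4)$, and $\mu=1/f$ on $[1/4,1)$. By the Cauchy–Schwarz inequality, the uniform regime on $[1/4,1)$ has value at least
$$
\frac{3/4}{\int_{1/4}^1f}\ \ge\ \frac{3/4}{1-\int_0^{1/4}e^{-0.6(1-1/\Gamma)a}\,da}.
$$

| $\Gamma$ | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|
| Best deterministic guarantee | 1 | 0.861 | 0.638 | 0 |
| Bound for the uniform regime on $[1/4,1)$ | 1 | 0.988 | 0.982 | 0.977 |

Already at $\Gamma=2$, every deterministic regime may be worse than current practice. The randomized regime retains more than 97% of the true optimum even when $\Gamma=\infty$. There are too few unattributed deaths to spoil a wide range of initiation times at once.

### 3.3 Window regimes

For $\Gamma<\infty$, define
$$
\Omega(t,z)=\lambda(t)\min\Big\{\Gamma z,\ R(t)-\frac{R(t)-z}{\Gamma}\Big\}.
$$
This is the largest death rate that (1) allows in a subgroup of size $z$ of those waiting at $t$. For a Borel set $S\subset\mathcal A$, solve backwards in time
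$$
R_S(t)=\int_t^{a_0}\big[b(u)1_S(u)+\Omega\{u,R_S(u)\}\big]\,du, \tag{4}
$$
and put $q_S(t)=\Omega\{t,R_S(t)\}$. There is a unique continuous solution, since $\Omega(t,\cdot)$ has the integrable Lipschitz constant $\Gamma\lambda(t)$. For $\Gamma=\infty$, put $q_S(t)=q(t)I(t<\operatorname{ess\,sup}S)$, with $q_S=0$ if $S$ is null.

A *window* is a Borel subset of $\mathcal A$ of positive measure. Define
$$
F(S)=\int_Sb+\int q_S,\qquad \psi(S)=\frac{\int_Sbr+\int yq_S}{F(S)},\qquad v^*=\sup_{\text{windows }S}\psi(S). \tag{5}
$$
A window is *optimal* if $\psi(S)=v^*$. When $\Gamma=\infty$ and $S$ is an initial or final interval, $F(S)$ reduces to Peterson's bounds.

Write $\ell=br$ and $\ell(S)=\int_S\ell$. When $y(a_0)=0$, we have $\psi(S)=\ell(S)/F(S)$. In that case, for $\ell(S)>0$, we propose the regime with density
$$
\pi_S(a)=\ell(a)1_S(a)/\ell(S). \tag{6}
$$
It draws an earlier patient who started within $S$, with probability proportional to that patient's outcome, and copies the initiation time.

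### 3.4 Estimation procedure

Let $y=y_L$ and $X\in[0,1]^p$, where $p=0$ is allowed. The procedure uses constants $s,L,k,\delta$ from the conditions in Section 4. Let $\mathcal S_k$ be the class of unions of at most $k$ intervals.

Split the sample into three nearly equal parts. From the first, compute the Kaplan–Meier estimator $\hat S_C$, truncated below at $\delta$, and put
$$
\hat Y_i=\int_{a_0}^{\tau}\frac{I(\tilde T_i\ge t)}{\hat S_C(t)}\,dt .
$$
Partition $[0,1]^p$ into $m^p$ equal cubes, where $m=\lceil n^{1/(2s+p)}\rceil$. In each cube, proceed as follows.

1. Over second-part patients in the cube, let $\hat B(t)$, $\hat Q(t)$ and $\hat\ell(S)$ be the averages of
$$
\frac{I(A_i\le t)}{\hat S_C(A_i)},\qquad \frac{\Delta_iI(A_i=\infty,\tilde T_i\le t)}{\hat S_C(\tilde T_i)},\qquad \hat Y_iI(A_i\in S).
$$
2. Among pairs $(b,q)$ with $b>0$, $0\le q\le LR$ and $\int(b+q)=1$, minimize the uniform distance between $(\int_0^tb,\int_0^tq)$ and $(\hat B(t),\hat Q(t))$. Compute $\hat F$ from the fitted pair.
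3. Let $\hat S$ maximize $\hat\ell(S)/\hat F(S)$ over $S\in\mathcal S_k$ with $\hat\ell(S)\ge\delta/2$.
4. For a new patient in the cube, draw a third-part patient from the cube with probability proportional to $\hat Y_iI(A_i\in\hat S)$, and assign $A_i$.

The optimizations need only be accurate to $1/n$. Empty averages are zero, and we assign $a_0/2$ if a step cannot be carried out. Denote the resulting regime by $\hat\pi$.

## 4 Optimality and asymptotic properties

The first theorem describes what the data say about the missing assignments.

**Theorem 1.** *Let $1\le\Gamma\le\infty$.*

*(a) Under every compatible law, the subdensity of $T$ on $\{T<A^*,A^*\in S\}$ is at most $q_S$ almost everywhere. For any finite nested family of sets $S$, one compatible law gives equality for all of them.*

*(b) The $L^1$ closure of the set of compatible assignment densities consists of the densities $f$ with $\int_Sf\le F(S)$ for all $S$.*

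*(c) If $y(a_0)=0$, a regime with density $\pi$ has guarantee*
$$
\underline W(\pi)=2\int_0^\infty\sup_S\Big\{\int_S(\pi\ell)^{1/2}-cF(S)\Big\}\,dc, \tag{7}
$$
*where the supremum is over all Borel sets. For a general regime, apply the right side to the density of its absolutely continuous part, and add the integral of $\mu_-$ against its singular part.*

The next theorem solves the decision problem.

**Theorem 2.** *Let $y(a_0)=0$.*

*(a) We have $\sup_\pi\underline W(\pi)=v^*$, and $\underline W(\pi_S)\ge\psi(S)$ whenever $\ell(S)>0$. In particular, $\underline W(\pi_{\mathcal A})\ge Ey(T)$. Moreover, $v^*>Ey(T)$ if and only if $\ell/Ey(T)$ lies outside the closure in Theorem 1(b).*

*(b) If $v^*>v_d$, the optimal regimes are exactly the mixtures of the $\pi_S$ over optimal windows $S$.*

*(c) If $\Gamma<\infty$ and $v^*>v_d$, an optimal window exists. Every optimal window $S$ has $R_S(t)>R(t)/(1+\Gamma)$ for some $t$ and satisfies, up to null sets,*
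$$
\{r>v^*\kappa\}\subset S\subset\{r\ge v^*\kappa\},\qquad \kappa(a)=\exp\Big(\int_0^a\theta\lambda\Big).
$$
*Here $\theta=\Gamma$ where $R_S\le R/(1+\Gamma)$, and $\theta=1/\Gamma$ elsewhere.*

*(d) If $\Gamma=\infty$, then $v^*$ is the least $v\ge0$ such that*
$$
\int_0^cb\,(r-v)_+\le v\int_0^cq\qquad\text{for all }c\in(0,a_0]. \tag{8}
$$
*If both sides are equal and positive for $v=v^*$ and some $c$, then $\{a<c:r(a)>v^*\}$ is an optimal window.*

The density $\ell/Ey(T)$ in (a) is the one that makes $\mu$ constant. Thus a strict improvement can be guaranteed exactly when the data exclude, even as a limit, that timing has no effect on the mean outcome.

Part (c) shows that randomization is never useful on a small scale. When it helps, the window holds more than a fraction $1/(1+\Gamma)$ of the waiting patients at some time, under its worst-case law. The increasing threshold $v^*\kappa$ corrects $r$ for the fact that patients who started late had to survive the wait.

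*Remark 2.* The failure of deterministic regimes does not depend on changing the law at a single point. For $\Gamma<\infty$ and a sufficiently short interval $S$ around $a$, we have $R_S\le R/(1+\Gamma)$. The law constructed for Theorem 1(a) then has $\mu=\mu_-$ throughout $S$.

We now turn to outcomes, such as $y_R$, that give credit for time lived before $a_0$. Put $\eta=y(a_0)$ and, for $v>\eta$,
$$
g(v)=\tfrac14\big(\sqrt v-\sqrt{v-\eta}\big)^2,\qquad c_v=v-\tfrac14\big(\sqrt v+\sqrt{v-\eta}\big)^2 .
$$

**Theorem 3.**

*(a) If $v^*>\eta$, then*
$$
v^*-g(v^*)\le\sup_\pi\underline W(\pi)\le v^*. \tag{9}
$$
*More precisely, let $v>\eta$, and let $S\subset\{r\ge v\}$ be a window with $\psi(S)\ge v$. Such a window exists for every $v\in(\eta,v^*)$. The regime with density proportional to $b\,(r-c_v)1_S$ has guarantee at least $v-g(v)$.*

*(b) The lower bound in (9) is sharp. For $y=y_R$, $\Gamma=\infty$ and any $v\ge2a_0$, there are horizons $\tau$ and observed laws along which $v^*\to v$ and $\sup_\pi\underline W(\pi)\to v-g(v)$.*

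*(c) Let $\Gamma>1$. Every observed law admits a regime with $\underline W(\pi)\ge Ey(T)$ if and only if $\eta=0$.*

Since $v^*\ge\psi(\mathcal A)=Ey(T)$, part (a) applies to $y_R$ whenever the current restricted mean survival time exceeds $a_0$. The gap is at most $a_0^2/\{16(v^*-a_0)\}$. In the breast cancer study of Chen et al., $a_0=168$ days and $\tau=3720$ days. On this time scale, the gap is below one day once $v^*\ge2000$ days.

For the estimated regime, we use a subscript $x$ for conditional quantities. We assume the following conditions, with fixed $s\in(0,1]$, $L>0$, $k\ge1$ and $\delta>0$.

- **C1.** $pr(\tilde T\ge\tau)\ge\delta$, and $C$ has no atoms in $[0,\tau)$.
- **C2.** For all $x,x'$, we have $\lambda_x\le L$ and $\int(|b_x-b_{x'}|+|q_x-q_{x'}|+|\ell_x-\ell_{x'}|)\le L\|x-x'\|^s$.
- **C3.** For every $x$, there is an optimal window $S\in\mathcal S_k$ with $\ell_x(S)\ge\delta$.

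Condition C1 controls the censoring weights. Condition C2 concerns identified quantities only and requires no smoothness in the initiation time. Condition C3 describes the case of a wide optimal window. If $r$ is unimodal, the window in Theorem 2(d) is a single interval.

**Theorem 4.** *Let $y=y_L$ and $1\le\Gamma\le\infty$, and let $X$ be the covariate of a new patient. Under C1–C3,*
$$
E\{v^*_X-W_X(\hat\pi)\}_+\le Kn^{-s/(2s+p)},
$$
*where $K$ depends only on $s,L,k,\delta,p,a_0,\tau$ and $\Gamma$.*

*Conversely, let $\delta\le\min\{1/2,(\tau-a_0)/4\}$. There is $K'>0$ such that, for every $n$ and every data-dependent regime $\tilde\pi$, some law satisfying C1–C3 has*
$$
E\{v^*_X-W_X(\tilde\pi)\}\ge K'n^{-s/(2s+p)}.
$$

Here $W_X$ is the value under the law that generated the sample. The upper bound is uniform over the unidentified part of that law. The initiation time adds no dimension to the rate.

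## 5 Discussion

In this article, we determined the best initiation regime that can be justified when early deaths are counted but cannot be attributed. Theorem 3(c) gives a new reason for the landmark $a_0$ of Chen et al. (2021): only outcomes that start counting at $a_0$ or later always admit a regime that is certain to match current practice. It is not necessary to condition on reaching the landmark. Patients who do not reach it can be given outcome zero, provided that the regime may randomize.

The results have limits. For restricted mean survival time, the optimal guarantee is determined only within (9). Theorem 4 does not cover an optimum at an isolated point, where smoothing over initiation times is needed. The parameter $\Gamma$ cannot be learned from the data, and unmeasured confounding is excluded throughout. We have not studied finite-sample performance by simulation or on real data.

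## Appendix A: Proofs of Theorems 1–4

### Notation and Lemmas

For a compatible law, let $\gamma(t,a)=f(a)\lambda(t;a)G(t;a)I(t<a)$. For $t<a$, put
$$
\rho(t,a)=b(a)+\int_t^a\gamma(u,a)\,du,
$$
which equals $f(a)G(t;a)$. Almost everywhere,
$$
\gamma\ge0,\qquad\int\gamma(t,a)\,da=q(t),\qquad \Gamma^{-1}\lambda(t)\rho(t,a)\le\gamma(t,a)\le\Gamma\lambda(t)\rho(t,a)\quad(t<a). \tag{10}
$$
The last condition is omitted if $\Gamma=\infty$.

Conversely, any $\gamma$ supported on $\{t<a\}$ and satisfying (10) comes from a compatible law. Take $f=\rho(0,\cdot)$ and $\lambda(t;a)=\gamma/\rho$, using the hazard $\lambda(t)$ on an exceptional null set of $a$, and keep the laws after initiation. Since $\rho$ is affine in $\gamma$, these functions form a convex subset $\mathcal G$ of $L^1$.

Write $\gamma_S(t)=\int_S\gamma(t,a)\,da$. We have $f=b+\int\gamma\,dt$ and, for every constant $v$,
$$
f(\mu-v)=b(r-v)-\int\{v-y(t)\}\gamma(t,\cdot)\,dt. \tag{11}
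$$
In particular, $\mu=\ell/f$ when $\eta=0$. Define
$$
J_v(S)=\int_Sb(r-v)-\int(v-y)q_S .
$$
This equals $F(S)\{\psi(S)-v\}$ for a window and zero for a null set.

Let $\pi_c$ and $\pi_s$ be the absolutely continuous and singular parts of $\pi$. On a null set carrying $\pi_s$, the hazard may be set to $\Gamma\lambda$, or to an arbitrarily large constant if $\Gamma=\infty$. Therefore
$$
\underline W(\pi)=\inf_{\gamma\in\mathcal G}\int\mu\,d\pi_c+\int\mu_-\,d\pi_s. \tag{12}
$$

We use the minimax theorem of Sion (1958) in the following form. Consider a real function on a product of convex subsets of topological vector spaces, the first of which is compact. If it is concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second, then the maximum over the first and the infimum over the second commute. Our compact sets are order intervals of $L^\infty(\mathcal A)$ with the weak-star topology.

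The following lemmas are proved in Appendix B.

*Lemma 1.* We have $q_\emptyset=0$ and $q_{\mathcal A}=q$, and $q_S$ is nondecreasing in $S$. Every $\gamma\in\mathcal G$ satisfies $\gamma_S\le q_S$. For every finite nested family, some $\gamma\in\mathcal G$ satisfies $\gamma_S=q_S$ for all its members.

*Lemma 2.* For bounded measurable functions $w,c\ge0$,
$$
\sup_{\gamma\in\mathcal G}\iint w(a)c(t)\gamma(t,a)\,dt\,da=\int_0^\infty\!\!\int c(t)\,q_{\{w>u\}}(t)\,dt\,du .
$$
In particular, $\sup_\gamma\int wf=\int_0^\infty F(\{w>u\})\,du$.

*Lemma 3.* If $v^*\ge\eta$, then $\underline W(\pi)\le v^*$ for every regime.

*Lemma 4.* Let $(b,q)$ and $(b',q')$ satisfy the constraints in step 2 of Section 3.4. If $|\int_0^t(b-b')|\le e$ and $|\int_0^t(q-q')|\le e$ for all $t$, then $|F(S)-F'(S)|\le Ke$ for all $S\in\mathcal S_k$. Here $K$ depends only on $k,L,a_0$ and $\Gamma$.

### Proof of Theorem 1

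Part (a) is Lemma 1.

For (b), the stated set is closed and contains all compatible densities. Suppose that one of its members $f_0$ lies outside their closure. By the Hahn–Banach theorem, some bounded $w$ has $\int wf_0>\sup_\gamma\int wf$. We may add a constant to make $w\ge0$. But $\int wf_0\le\int_0^\infty F(\{w>u\})\,du$, which contradicts Lemma 2.

For (c), by (12) it suffices to treat a subprobability density $\pi$. Put $h=(\pi\ell)^{1/2}$. Then
$$
\int\pi\mu=\int\frac{h^2}{f}=2\int_0^\infty\!\!\int(h-cf)_+\,da\,dc .
$$
Since $\int_Sf\le F(S)$, this proves $\ge$ in (7).

For the reverse, suppose first that $h\le Mb$. Since $f\ge b$,
$$
\int\frac{h^2}{f}=\max_{0\le w\le M^2}\int(2h\sqrt w-wf).
$$
The functional $2\int h\sqrt w$ is concave and weak-star upper semicontinuous. Indeed, it is the infimum of $\int h(w/\xi+\xi)$ over functions $\xi$ bounded away from zero and infinity. Sion's theorem and Lemma 2 give
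$$
\inf_\gamma\int\frac{h^2}{f}=\max_w\ 2\int_0^\infty\Big\{\int_{\{\sqrt w>c\}}h-cF(\{\sqrt w>c\})\Big\}\,dc ,
$$
which is at most the right side of (7).

In general, apply this to $h_M=\min(h,Mb)$. Uniformly in $\gamma$,
$$
\int\frac{h^2-h_M^2}{f}\le\int\frac{h^2-h_M^2}{b}\longrightarrow0,
$$
because $h^2/b=\pi r$ is integrable. ∎

### Proof of Theorem 2

(a) By the Cauchy–Schwarz inequality,
$$
W(\pi_S)=\frac1{\ell(S)}\int_S\frac{\ell^2}{f}\ge\frac{\ell(S)}{\int_Sf}\ge\psi(S).
$$
With Lemma 3, this gives $\sup_\pi\underline W(\pi)=v^*$. Also $\psi(\mathcal A)=Ey(T)$. Finally, $v^*\le Ey(T)$ means that $\ell(S)/Ey(T)\le F(S)$ for all $S$, which is the condition in Theorem 1(b).

(b) Mixtures over optimal windows are optimal by (a). Conversely, let $\pi$ be optimal. By (12) and (a),
$$
v^*\le\pi_c(\mathcal A)v^*+\pi_s(\mathcal A)v_d,
$$
so $\pi$ has a density. Put $\xi=(\pi/\ell)^{1/2}$ on $\{\ell>0\}$ and $\xi=0$ elsewhere. Since $F(S)\ge\ell(S)/v^*$,
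$$
\int_S\xi\ell-cF(S)\le\int_S(\xi-c/v^*)\ell\le\int(\xi-c/v^*)_+\ell. \tag{13}
$$
Twice the integral of the last expression over $c>0$ is $v^*\pi(\ell>0)$. By (7), we must have $\pi(\ell>0)=1$. Moreover, for almost every $c$ there are sets $S_j$ along which both inequalities in (13) become equalities.

Take such a $c>0$ for which $\{\xi=c/v^*\}$ is null, and let $H=\{\xi>c/v^*\}$. The second inequality forces $\ell(S_j\triangle H)\to0$. The first then gives $F(S_j)\to\ell(H)/v^*$. Since $\ell>0$ on $H$, the measure of $H\setminus S_j$ tends to zero. Hence every compatible $f$ satisfies
$$
\int_Hf\le\liminf_j\int_{S_j}f\le\ell(H)/v^* .
$$
By Lemma 1, $F(H)\le\ell(H)/v^*$, so $H$ is null or optimal. The identity $\pi=\int_0^\infty\ell\,1_{\{\xi^2>u\}}\,du$ gives the required mixture.

(c) Here $\mu_-=re^{-\Gamma\Lambda}$, so $\ell\le v_d\,be^{\Gamma\Lambda}$. Also $\Omega(t,z)=\Gamma\lambda(t)z$ for $z\le R(t)/(1+\Gamma)$. If $R_S\le R/(1+\Gamma)$ everywhere, then (4) is linear and $F(S)=\int_Sbe^{\Gamma\Lambda}$. This gives $\psi(S)\le v_d$, so $S$ is not optimal.

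To prove existence, take windows with $\psi(S_j)\to v^*$. Gronwall's inequality gives $R_S\le e^{\Gamma\Lambda(a_0)}\int_Sb$. Suppose that $\int_{S_j}b\to0$ along a subsequence, and fix $t_1<a_0$. For large $j$ in that subsequence, $q_{S_j}=\Gamma\lambda R_{S_j}$ on $(0,t_1)$. Since $q_{S_j}\ge0$ elsewhere,
$$
F(S_j)\ge\int_{S_j}b(a)e^{\Gamma\Lambda(\min(a,t_1))}\,da .
$$
Thus $v^*\le v_d\,e^{\Gamma\{\Lambda(a_0)-\Lambda(t_1)\}}$, which is false for $t_1$ near $a_0$.

A subsequence of $1_{S_j}$ therefore has a weak-star limit $w$ with $\int wb>0$. For every compatible $f$,
$$
\int w(\ell-v^*f)\ge\lim_jF(S_j)\{\psi(S_j)-v^*\}=0 .
$$
Lemma 2 gives $\int_0^1J_{v^*}(\{w>u\})\,du\ge0$. The integrand is nonpositive, so it vanishes almost everywhere. Since $w\ne0$, some level set is an optimal window.

Finally, let $S$ be optimal and $S'$ arbitrary. The number $\theta(t)\lambda(t)$ is a supergradient of the concave function $\Omega(t,\cdot)$ at $R_S(t)$. Hence $U=R_{S'}-R_S$ satisfies
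$$
-\dot U\le b(1_{S'}-1_S)+\theta\lambda U,\qquad U(a_0)=0 .
$$
Multiplying by $\kappa$ and integrating gives $F(S')-F(S)\le\int\kappa b(1_{S'}-1_S)$. Therefore
$$
0\ge J_{v^*}(S')-J_{v^*}(S)\ge\int b(r-v^*\kappa)(1_{S'}-1_S).
$$
Taking $S'=\{r>v^*\kappa\}$ proves both inclusions.

(d) The inequality $v^*\le v$ means that
$$
\int_Sb(r-v)\le v\int_0^{\operatorname{ess\,sup}S}q
$$
for every window. This follows from (8), and it implies (8) on taking $S=\{a<c:r(a)>v\}$. In the case of positive equality, this set is a window with $J_{v^*}(S)\ge0$, so it is optimal. ∎

### Proof of Theorem 3

(a) The upper bound is Lemma 3. For $\eta<v<v^*$, choose $S'$ with $J_v(S')>0$, and put $S=S'\cap\{r\ge v\}$. Since $q_S\le q_{S'}$, we have $J_v(S)\ge J_v(S')>0$. This gives the required window.

Now let $S$ be any window as in the statement, and fix a compatible law. For $a\in S$, put $z=f(a)/b(a)$. Let $\bar y\in[0,\eta]$ be the mean of $y$ under the weight $\gamma(\cdot,a)$, with $\bar y=0$ if that weight vanishes. Then $\mu=\bar y+(r-\bar y)/z$. Set
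$$
\sigma=\frac{v-c_v}{r-c_v}\in(0,1].
$$
By the arithmetic–geometric mean inequality,
$$
\begin{aligned}
(\mu-v)-\sigma z(\mu-v)
&=\frac{r-\bar y}{z}+\sigma z(v-\bar y)-(v-\bar y)-\sigma(r-\bar y)\\
&\ge-\Big\{\sqrt{\sigma(r-\bar y)}-\sqrt{v-\bar y}\Big\}^2 .
\end{aligned}
$$
The number $\sigma(r-\bar y)=(1-\sigma)(v-c_v)+\sigma(v-\bar y)$ lies between $v-c_v$ and $v-\bar y$. Also, $\sqrt{v-c_v}$ is the midpoint of $[\sqrt{v-\eta},\sqrt v]$, an interval that contains $\sqrt{v-\bar y}$. Therefore
$$
\mu-v\ge\sigma z(\mu-v)-g(v).
$$
The proposed density is proportional to $b/\sigma$ on $S$. The integral of $\sigma z(\mu-v)$ against it is thus a positive multiple of $\int_Sf(\mu-v)$. By (11) and Lemma 1, the latter is at least $J_v(S)\ge0$. This proves the guarantee. Letting $v\uparrow v^*$ gives (9).

(b) Put $\alpha=\sqrt v$ and $\beta=\sqrt{v-a_0}$. For small $\epsilon$, take $\tau=\alpha\beta/\epsilon$ and generate the data as follows.

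- With probability $\epsilon$, let $A^*$ be uniform on $(0,a_0-\epsilon)$ and $T=a_0$.
- Otherwise, let $A^*$ be uniform on $H=[a_0-\epsilon,a_0)$. Independently of its position, let $T=\tau$ with probability $\epsilon$. Divide the remaining probability in the ratio $\beta:\alpha$ between the uniform laws on $(0,\epsilon)$ and $(a_0-2\epsilon,a_0-\epsilon)$.

The assumptions of Section 2 hold. As $\epsilon\to0$,
$$
v^*\ge Ey(T)\longrightarrow\alpha\beta+\frac{a_0\alpha}{\alpha+\beta}=v .
$$

Given $\pi$, slide an interval of length $\epsilon/2$ across $H$. By continuity, at some position it carries half of $\pi_c(H)$. Attribute the first group of deaths uniformly to this interval, and the second group uniformly to the rest of $H$. The resulting $\gamma$ belongs to $\mathcal G$.

On the two halves, $\mu$ takes constant values that do not depend on $\pi$. They tend to $\alpha(\alpha+\beta)/2$ and $a_0+\beta(\alpha+\beta)/2$, whose average is $v-g(v)>a_0$. Outside $H$ we have $\mu=a_0$. By (12),
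$$
\sup_\pi\underline W(\pi)\le v-g(v)+o(1).
$$
The function $u\mapsto u-g(u)$ is continuous and strictly increasing, so (9) gives both limits.

(c) Sufficiency follows from Theorem 2(a). Suppose that $\eta>0$. Let $A^*$ be uniform, and let every $T^*(a)$ be standard exponential. Then $\lambda\equiv1$ and $\mu\equiv v$, where $v=Ey(T)>0$. Suppose that $\underline W(\pi)\ge v$. Since $\mu_-<v$ everywhere, (12) shows that $\pi$ has a density.

Call $\gamma\in\mathcal G$ *interior* if $\gamma/\rho$ stays in a compact subset of $(1/\Gamma,\Gamma)$ on $\{t<a\}$. Call it *flat* if $\mu=v$ almost everywhere. The true $\gamma$ is interior and flat.

Take bounded functions $w(t)$ supported in $(0,t_1)$ and $u(a)$ supported in $(t_1,a_0)$, with $\int u=0$. If $\gamma$ is interior, then so is $\gamma+\epsilon w(t)u(a)$ for small $|\epsilon|$, because $\rho\ge b$ is bounded away from zero. If $\gamma$ is also flat, (11) gives
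$$
\mu_\epsilon(a)-v=\frac{\epsilon u(a)\int(y-v)w}{f(a)+\epsilon u(a)\int w}. \tag{14}
$$

First choose $w=1_{(0,t_1)}$, with $t_1$ so small that $y(t_1)<v$. The value of $\pi$ has a minimum at $\epsilon=0$, so $\int u\pi/f=0$ for every admissible $u$. Thus $\pi/f$ is constant on $(t_1,a_0)$. Letting $t_1\downarrow0$ shows that $\pi=f$ for every interior flat $\gamma$.

Next choose $t_1<a_0$ with $y(t_1)>0$. The functions $1$ and $y-v$ are linearly independent on $(0,t_1)$. Hence some bounded $w$ has $\int(y-v)w=0$ and $\int w=1$. By (14), perturbing the true $\gamma$ with this $w$ and a nonzero $u$ gives an interior flat law with a different assignment density. The regime $\pi$ cannot equal both densities. ∎

### Proof of Theorem 4

Write $\varepsilon_n=n^{-s/(2s+p)}$. The constant $K$ may change from line to line.

*Upper bound.* Bitouzé, Laurent and Massart (1999) proved the following for a Kaplan–Meier estimator based on $N$ observations. The supremum of its error, weighted by the survival function of the censoring variable, exceeds $uN^{-1/2}$ with probability at most $2.5e^{-2u^2+K_0u}$, where $K_0$ is absolute. Exchanging the roles of $T$ and $C$ and using C1, we obtain
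$$
E\sup_{t<\tau}|\hat S_C(t)-S_C(t)|\le Kn^{-1/2}. \tag{15}
$$

For the cube $D$ containing $x$, let
$$
e(x)=\frac1n+\sup_t\Big\{\Big|\hat B(t)-\int_0^tb_x\Big|+\Big|\hat Q(t)-\int_0^tq_x\Big|+\Big|\hat\ell((0,t])-\int_0^t\ell_x\Big|\Big\}.
$$
There are three sources of error.

- Replacing $\hat S_C$ by $S_C$ costs at most $Kn^{-1/2}$ in expectation, by (15).
- After this replacement, the summands are unbiased for the averages of the targets over $X\in D$. By C2, these differ from the targets at $x$ by at most $Km^{-s}$.
- The summands, indexed by $t$, form bounded VC classes. Given $n_D\ge1$ patients in $D$, the expected supremum of the centred averages is at most $Kn_D^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Averaging over the binomial $n_D$, including $n_D=0$, gives at most $K\{n\,pr(X\in D)\}^{-1/2}$.

Since $\sum_Dpr(X\in D)^{1/2}\le m^{p/2}$, it follows that
$$
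Ee(X)\le K\{m^{-s}+(m^p/n)^{1/2}\}\le K\varepsilon_n .
$$

The pair $(b_x,q_x)$ is a candidate in step 2, so the fitted pair is within $2e(x)$ of it. By Lemma 4,
$$
\sup_{S\in\mathcal S_k}\{|\hat F(S)-F_x(S)|+|\hat\ell(S)-\ell_x(S)|\}\le Ke(x).
$$
Suppose that $e(x)\le e_0$, for a sufficiently small constant $e_0$. Then the window in C3 is a candidate in step 3. Every candidate has $\ell_x(S)\ge\delta/4$, and hence $F_x(S)\ge\delta/(4\tau)$. The estimated ratios are therefore within $Ke(x)$ of $\psi_x(S)$, and
$$
\psi_x(\hat S)\ge v^*_x-Ke(x). \tag{16}
$$

For bounded $\varphi$, let $\hat U(\varphi)$ be the average of $\hat Y_iI(A_i\in\hat S)\varphi(A_i)$ over third-part patients in $D$. Let $U(\varphi)=\int_{\hat S}\ell_x\varphi$, taking $\hat S=\emptyset$ if step 3 fails. Put
$$
e'(x)=|\hat U(\mu_x)-U(\mu_x)|+|\hat U(1)-U(1)|.
$$
Given the first two parts, $\hat S$ is fixed, and $\mu_x$ is a fixed function with values in $[0,\tau]$. The same three bounds, with a variance bound in place of the VC bound, give $Ee'(X)\le K\varepsilon_n$.

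On $\{e(x)\le e_0\}$ we have $U(1)\ge\delta/4$. If $\hat U(1)>0$, Theorem 2(a) gives
$$
W_x(\hat\pi)=\frac{\hat U(\mu_x)}{\hat U(1)}\ge\frac{U(\mu_x)}{U(1)}-Ke'(x)\ge\psi_x(\hat S)-Ke'(x).
$$
Together with (16), this gives
$$
v^*_x-W_x(\hat\pi)\le K\{e(x)+e'(x)\}.
$$
In the remaining cases, either $e(x)>e_0$ or $e'(x)\ge\delta/4$. The same inequality then holds because $v_x^*\le\tau$. Taking expectations proves the upper bound.

*Lower bound.* Let $X$ and $A^*$ be independent and uniform, and let $C=\tau$. Let $T^*(a)\in\{a_0,\tau\}$, where $\tau$ has conditional probability $1/2+\vartheta(x)$ for $a<a_0/2$ and $1/2-\vartheta(x)$ for $a\ge a_0/2$. On each cube $D$, put
$$
\vartheta(x)=\pm c\operatorname{dist}(x,\partial D)^s,
$$
with one sign for each cube. If $p=0$, put $\vartheta=\pm cn^{-1/2}$.

Then $q=0$ and $v_x^*=(\tau-a_0)\{1/2+|\vartheta(x)|\}$. The better half of $\mathcal A$ is an optimal window. For small $c$, conditions C1–C3 hold.

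Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Kc^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence, averaged over the signs, any regime puts expected mass at least $1/4$ on the worse half at each $x$ with $\vartheta(x)\ne0$. Each unit of such mass costs $2(\tau-a_0)|\vartheta(x)|$. The average shortfall is therefore at least
$$
\tfrac12(\tau-a_0)E|\vartheta(X)|\ge K'\varepsilon_n ,
$$
and some choice of signs has at least this shortfall. ∎

## Appendix B: Proofs of Lemmas

### Proof of Lemma 1

First let $\Gamma<\infty$. All difference quotients of $\Omega(t,\cdot)$ lie in $[\lambda(t)/\Gamma,\Gamma\lambda(t)]$. Suppose that a continuous function $U$ satisfies
$$
U(t)\le\int_t^{a_0}\{b1_S+\Omega(u,U)\}\,du. \tag{17}
$$
Then $(U-R_S)_+(t)\le\Gamma\int_t^{a_0}\lambda\,(U-R_S)_+$, so $U\le R_S$ by Gronwall's inequality. This shows that $R_S$ and $q_S$ are nondecreasing in $S$. Substitution in (4) gives $R_\emptyset=0$ and $R_{\mathcal A}=R$, so $q_\emptyset=0$ and $q_{\mathcal A}=q$.

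For $\gamma\in\mathcal G$, Fubini's theorem gives
$$
U(t):=\int_{S\cap(t,a_0)}\rho(t,a)\,da=\int_t^{a_0}(b1_S+\gamma_S). \tag{18}
$$
The corresponding quantity for the complement of $S$ is $R-U$. Integrating (10) over $S$ and over its complement gives
$$
\gamma_S\le\Gamma\lambda U,\qquad q-\gamma_S\ge\lambda(R-U)/\Gamma .
$$
Thus $\gamma_S\le\Omega(t,U)$. Hence (17) holds, and $\gamma_S\le\Omega(t,R_S)=q_S$.

For attainment, extend the family to $\emptyset=S_0\subset\dots\subset S_N=\mathcal A$. Define
$$
\lambda_j=\frac{q_{S_j}-q_{S_{j-1}}}{R_{S_j}-R_{S_{j-1}}},
$$
with $\lambda_j=\lambda$ where the denominator vanishes. Then $\lambda/\Gamma\le\lambda_j\le\Gamma\lambda$. For $a\in H_j=S_j\setminus S_{j-1}$ and $t<a$, put
$$
\gamma(t,a)=\lambda_j(t)b(a)\exp\Big(\int_t^a\lambda_j\Big),
$$
so that $\gamma=\lambda_j\rho$. Let $U_j$ be the function in (18) for the set $H_j$. It solves the linear equation
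$$
U_j(t)=\int_t^{a_0}(b1_{H_j}+\lambda_jU_j).
$$
By (4), so does $R_{S_j}-R_{S_{j-1}}$. Uniqueness gives $\gamma_{H_j}=\lambda_jU_j=q_{S_j}-q_{S_{j-1}}$. Summing shows that $\gamma_{S_j}=q_{S_j}$ for every $j$. The case $j=N$ verifies the marginal condition in (10).

Now let $\Gamma=\infty$. The first assertions follow from the definition of $q_S$. Also $\gamma_S\le q$, and $\gamma_S(t)=0$ when $S\cap(t,a_0)$ is null. For attainment, let $j(t)$ be the least $j$ for which $S_j\cap(t,a_0)$ is not null. Let $\gamma(t,\cdot)$ spread the mass $q(t)$ uniformly over that set. Then $\gamma_{S_j}(t)=q(t)I\{j\ge j(t)\}=q_{S_j}(t)$. ∎

### Proof of Lemma 2

The double integral on the left equals $\int_0^\infty\int c\,\gamma_{\{w>u\}}\,dt\,du$. If $w$ takes finitely many values, its level sets form a finite nested family, and the identity follows from Lemma 1.

Both sides of the identity are nondecreasing in $w$. Both increase by $\epsilon\int cq$ when a constant $\epsilon$ is added to $w$. Uniform approximation therefore gives the general case. For the last assertion, take $c=1$ and add $\int wb$. ∎

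### Proof of Lemma 3

By (11), $f(\mu-v^*)$ is affine and continuous in $\gamma$. Since $v^*-y\ge0$ on $\mathcal A$, Sion's theorem and Lemma 2 give
$$
\inf_\gamma\int f(\mu-v^*)_+
=\max_{0\le w\le1}\inf_\gamma\int wf(\mu-v^*)
=\max_{0\le w\le1}\int_0^1J_{v^*}(\{w>u\})\,du\le0 .
$$
Since $f\ge b>0$, there is a sequence of compatible laws along which $(\mu-v^*)_+\to0$ almost everywhere. By bounded convergence, $\inf_\gamma\int\mu\,d\pi_c\le v^*\pi_c(\mathcal A)$.

The same sequence shows that $\mu_-\le v^*$ almost everywhere, and hence everywhere by right-continuity. Now apply (12). ∎

### Proof of Lemma 4

For all $t$, we have $|\int_t^{a_0}(b-b')1_S|\le2ke$ and $|R(t)-R'(t)|\le2e$. If $\Gamma=\infty$, the result follows directly from (5).

Let $\Gamma<\infty$. Put $\omega(z)=\min\{\Gamma z,1-(1-z)/\Gamma\}$ and $z=R_S/R\in[0,1]$, and define $z'$ in the same way. Then $q_S=q\,\omega(z)$, and almost everywhere
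$$
\dot z=\frac bR(z-1_S)+\lambda\{z-\omega(z)\}.
$$
The set $\mathcal A$ splits into at most $2k+1$ intervals on which $1_S$ is constant. On each of them the first term has a constant sign, and the second is bounded by $L$. Since $0\le z\le1$, the total variation of $z$ is at most $2k+1+2La_0$. Integration by parts now gives
$$
\Big|\int_t^{a_0}(q-q')\,\omega(z)\Big|\le Ke .
$$
Moreover,
$$
q'|\omega(z)-\omega(z')|\le\Gamma LR'|z-z'|\le\Gamma L\big(|R_S-R_S'|+2e\big).
$$
Subtracting the two versions of (4), we obtain
$$
|R_S(t)-R_S'(t)|\le Ke+\Gamma L\int_t^{a_0}|R_S-R_S'| .
$$
Gronwall's inequality and $F(S)=R_S(0)$ complete the proof. ∎
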